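# Convergence of subgradient-oriented descent methods without a strict model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll proved that subgradient-oriented descent converges to a single critical point if the objective has a strict standard model and the strong Kurdyka-Łojasiewicz property. Strictness excludes convex kinks, even that of $|x|$. We remove this hypothesis by prolonging, along the same ray, those steps which descend too steeply. The method remains monotone and uses subgradients at the current iterate only. For semismooth functions all its accumulation points are critical, and under the strong Kurdyka-Łojasiewicz property the prolongation can be calibrated so that the whole sequence converges. One explicit calibration serves all locally Lipschitz functions definable in an o-minimal structure. For lower $C^2$ functions the usual quadratic decrease suffices. Convergence holds although the iterates may have infinite length.

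**Key words:** Non-smooth non-convex optimization, subgradient-oriented descent, linesearch, semismooth function, Kurdyka-Łojasiewicz inequality, o-minimal structure.

## 1 Introduction

For smooth functions with the Kurdyka-Łojasiewicz (KL) property, bounded gradient-oriented descent sequences with a standard linesearch converge to a single critical point [1]. For non-smooth functions the iterates may zigzag across a kink and jam at a non-critical point, as has been known since Wolfe [22].

Noll [18, Theorem 2] showed that jamming does not occur in the class $\mathscr S$ of functions with a strict standard model. For $f\in\mathscr S$ his algorithm has a critical accumulation point. All accumulation points are critical under an additional safeguard or a stronger hypothesis on the model, and the sequence converges under the strong KL property. He also exhibited a convex piecewise affine $f\notin\mathscr S$ on which the method fails. The class $\mathscr S$ contains the upper $C^1$ functions, but not the absolute value. The subsequent linesearch methods [13, 2, 14] likewise assume a strict standard model or an upper $C^2$ objective.

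Outside $\mathscr S$, convergence of the whole sequence has been obtained by other kinds of methods. Bundle methods change the search direction, and Xu, Li and Pong [23] prove their convergence for weakly convex KL functions. The classical subgradient method keeps the direction but gives up descent and linesearch. Lai and Song [16] and Chzhen and Schechtman [7] prove its convergence for prescribed stepsizes of order $1/j$ in polynomially bounded o-minimal structures.

We show that one can keep both the direction and the descent. We add one operation to Noll's algorithm, which prolongs certain steps until the decrease per unit length is comparable to $\omega(s)$. Here $s$ is the length of the step, and $\omega(s)\to0$ as $s\to0$. The metric may vary at a rate proportional to the stepsize. Theorem 1 shows that strictness can then be replaced by semismoothness. In particular, with $\omega(s)=1/\log(e+1/s)$, *the method converges to a single critical point for every locally Lipschitz function with bounded level sets which is definable in an o-minimal structure.* The theorem also covers non-definable KL functions, and it sharpens Noll's conclusions for his original algorithm. To our knowledge, no earlier monotone linesearch along a single subgradient has such a guarantee.

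The closest precedent is due to Asl and Overton [3]. For $f(x)=a|x_1|+x_2+\dots+x_n$ they show that the longest Armijo step avoids jamming if the Armijo parameter is small enough in terms of $a$. Two-sided tests on the decrease go back to Goldstein [11]. Riis *et al.* [19] tie the decrease to $s^2$ and obtain critical accumulation points, using random or dense sets of directions. Following subgradient iterates until they leave a small ball is a technique of Nurminskii and Norkin, see [10]. We make it quantitative and apply the KL inequality to the exit points.

Sections 2–4 contain the definitions and the algorithm. Section 5 gives the two main estimates, and section 6 makes them uniform for definable functions. The convergence theorem is proved in section 7. Consequences and limiting examples follow in sections 8 and 9.

## 2 Kurdyka-Łojasiewicz inequality and semismoothness

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $\partial f$ is its Clarke subdifferential, and $x$ is *critical* if $0\in\partial f(x)$. Balls $B(z,R)$ are closed. We assume that the level set
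$$\Omega=\{x: f(x)\le f(x^1)\}$$
of the starting point is bounded. We fix a ball $\Omega'\supset\Omega+B(0,1)$ and a bound $L\ge1$ for the norms of all subgradients on $\Omega'$. Then $f$ is $L$-Lipschitz on $\Omega'$.

A *desingularizing function* is a continuous concave $\kappa:[0,\eta)\to[0,\infty)$ with $\kappa(0)=0$ which is $C^1$ with $\kappa'>0$ on $(0,\eta)$. The function $f$ has the *strong KL property* if every $\bar x$ admits such a $\kappa$ with
$$\kappa'(f(x)-f(\bar x))\operatorname{dist}(0,\partial f(x))\ge1$$
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. In that case every level $v\in\mathbb R$ admits a desingularizing function with $\kappa'(r)\ge r^{-1/2}$ and
$$\kappa'(f(x)-v)\operatorname{dist}(0,\partial f(x))\ge1\qquad\text{for }x\in\Omega',\ 0<f(x)-v<\eta. \tag{1}$$
To see this, cover $\Omega'\cap\{f=v\}$ by finitely many KL neighborhoods, add the corresponding functions and $2\sqrt r$, and decrease $\eta$.

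We measure the behavior of $f$ on a ball by
$$E(z,R)=\max\{|f(y)-f(z)-g^\top(y-z)|:\ y\in B(z,R),\ g\in\partial f(y)\},$$
$$m(z,R)=\operatorname{dist}\big(0,\operatorname{conv}\partial f(B(z,R))\big).$$
The convex hull is the subdifferential of Goldstein [12]. By upper semicontinuity of $\partial f$, we have $m(z,R)\to\operatorname{dist}(0,\partial f(z))$ as $R\to0$.

**Definition 1.** *The function $f$ is semismooth at $z$ if $E(z,R)=o(R)$ as $R\to0$. It is semismooth if this holds at every $z$.*

Functions which are semismooth in the sense of Mifflin [17] have this property. They include convex functions, lower and upper $C^1$ functions [21], locally Lipschitz definable functions [5], and sums and compositions of these.

For comparison, let $f^\circ$ be the Clarke directional derivative. Then $f\in\mathscr S$ means that for all $\bar x$ and $\epsilon>0$,
$$f(y)\le f(x)+f^\circ(x,y-x)+\epsilon\|y-x\|\qquad\text{for all }x,y\text{ near }\bar x. \tag{2}$$
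For $f=|\cdot|$ this fails at $\bar x=0$, as the choice $y=-x$ shows.

## 3 Descent step finding

All metrics are given by symmetric matrices $P$ with
$$\lambda I\preceq P\preceq\Lambda I, \tag{3}$$
where $0<\lambda\le\Lambda$ are fixed.

We recall what we need about the inner loop [18, Algorithm 1]. It has parameters $0<\gamma<\widetilde\gamma<1$ and $0<\theta<\Theta<1$, and starts from a non-critical point $x$, a metric $P$ and a stepsize $t^\sharp>0$. Its trial points have the form $y=x-tP^{-1}g$ with $g\in\partial f(x)$. Their predicted decrease is
$$\delta=t\,g^\top P^{-1}g\ \ge\ (\lambda/\Lambda)\|g\|\,\|y-x\|. \tag{4}$$
A trial point is accepted if $f(x)-f(y)\ge\gamma\delta$. After a rejection, $t$ is multiplied by a factor in $[\theta,\Theta]$ if $-f^\circ(x,y-x)\ge\widetilde\gamma\delta$, and is kept otherwise. The vector $g$ is updated using further subgradients at $x$. The loop ends after finitely many trials [18, Theorem 1]. A special case is Armijo backtracking with the element $g\in\partial f(x)$ which minimizes $g^\top P^{-1}g$.

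For the accepted point $y$, put
$$\hat s=\|y-x\|,\qquad d=\frac{y-x}{\hat s},\qquad q(s)=\frac{f(x)-f(x+sd)}{s}.$$
By (4) we have $q(\hat s)\ge\beta\|g\|$, where $\beta:=\gamma\lambda/\Lambda<1$.

**Definition 2.** *A gauge is a continuous non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(s)\to0$ as $s\to0$. It dominates the gauge $\omega_0$ if $\liminf_{s\to0}\omega(s)/\omega_0(s)>0$.*

In the latter case $\omega/\omega_0$ is bounded away from $0$ on every bounded interval. To *prolong* the step means to find $s>\hat s$ with
$$\omega(s)\le q(s)\le2\omega(s). \tag{5}$$

**Lemma 1.** *If $x\in\Omega$ and $q(\hat s)>2\omega(\hat s)$, then a solution $s>\hat s$ of (5) can be found with finitely many evaluations of $f$.*

**Proof:** The function $h=q/\omega$ is continuous, $h(\hat s)>2$, and $h(s)<0$ when $x+sd\notin\Omega$. Double $s$ until $h(s)\le2$. If then $h(s)<1$, bisect the last interval, keeping $h>2$ at its left end and $h<1$ at its right end, until a value in $[1,2]$ is met. An infinite bisection would produce a point with $h\ge2$ and $h\le1$. □

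## 4 Algorithm

---

**Algorithm 1.** Subgradient-oriented descent with prolongation.

**Parameters:** those of section 3, a gauge $\omega$, and $K\ge0$. Start with $x^1$, a metric $P_1$ and $t_1^\sharp>0$.

1. **Stopping.** Stop if $x^j$ is critical.
2. **Inner loop.** Run the inner loop from $x^j,P_j,t_j^\sharp$. Obtain $g_j\in\partial f(x^j)$, the unit direction $d_j$ and the length $\hat s_j$. Put $s_j=\hat s_j$.
3. **Prolongation.** If $\min\{\|g_j\|,q(\hat s_j)\}>2\omega(\hat s_j)$, replace $s_j$ by any solution $s>\hat s_j$ of (5).
4. **Step.** Put $x^{j+1}=x^j+s_jd_j$ and $t_j=s_j/\|P_j^{-1}g_j\|$.
5. **Update.** Choose any $t^\sharp_{j+1}>0$ and a metric $P_{j+1}$ satisfying (3) and
$$\|P_{j+1}-P_j\|\le Kt_j. \tag{6}$$
Increase $j$ and return to step 1.

---

Condition (6) allows a fixed metric, and it is void at steps with $Kt_j\ge\Lambda-\lambda$.

From now on we assume that the sequence is infinite, and we write $q_j=(f(x^j)-f(x^{j+1}))/s_j$. Whether or not the step was prolonged, we have
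$$x^{j+1}=x^j-t_jP_j^{-1}g_j,\qquad \lambda s_j\le t_j\|g_j\|\le\Lambda s_j, \tag{7}$$
$$q_j\ge\min\{\beta\|g_j\|,\omega(s_j)\}>0, \tag{8}$$
$$\min\{\|g_j\|,q_j\}\le2\omega(s_j). \tag{9}$$
Thus $f(x^j)$ decreases strictly and $x^j\in\Omega$. Our analysis of Algorithm 1 uses only $g_j\in\partial f(x^j)$, (3) and (6)–(9).

## 5 Estimates along the iterates

Write $\|u\|_i^2=u^\top P_iu$.

**Lemma 2.** *Let $z\in\mathbb R^n$ and $j<k$. Put $w_i=x^i-z$, $T=\sum_{i=j}^{k-1}t_i$ and $D=\max_{j\le i<k}\|w_i\|$. Then*
$$\Big|\,\|w_k\|_{k-1}^2-\|w_j\|_j^2+2\sum_{i=j}^{k-1}t_ig_i^\top w_i-\sum_{i=j}^{k-1}\|x^{i+1}-x^i\|_i^2\,\Big|\le KTD^2. \tag{10}$$
*If moreover $D\le R$, $m(z,R)\ge\mu>0$ and $KR\le\mu/2$, then*
$$T\le2\Lambda(\|w_j\|+\|w_k\|)/\mu. \tag{11}$$

**Proof:** By (7),
$$\|w_{i+1}\|_i^2=\|w_i\|_i^2-2t_ig_i^\top w_i+\|x^{i+1}-x^i\|_i^2.$$
By (6), $\big|\|w_i\|_i^2-\|w_i\|_{i-1}^2\big|\le Kt_{i-1}D^2$ for $j<i<k$. Summation gives (10).

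Summation by parts gives
$$\sum_{i=j}^{k-1}t_ig_i=P_jw_j-P_{k-1}w_k+\sum_{i=j+1}^{k-1}(P_i-P_{i-1})w_i .$$
The left side has norm at least $\mu T$. The right side has norm at most $\Lambda(\|w_j\|+\|w_k\|)+KTR$. This proves (11). □

The first main estimate excludes jamming. It is the only place where (9) is used.

**Lemma 3.** *If $x^j\to\bar x$ and $f$ is semismooth at $\bar x$, then $\bar x$ is critical.*

**Proof:** Otherwise choose $\mu,R>0$ with $m(\bar x,R)\ge\mu$ and $KR\le\mu/2$. Since $s_j\to0$ and $\|g_j\|\ge\mu$ for large $j$, (9) gives $q_j\to0$.

The numbers $\|x^i-\bar x\|$ are positive and tend to $0$. Hence there are infinitely many $j$ such that
$$\rho:=\|x^j-\bar x\|=\max_{i\ge j}\|x^i-\bar x\|\le R .$$
Fix such a $j$, put $\epsilon=\sup_{i\ge j}q_i$, and apply Lemma 2 with $z=\bar x$ and $k\to\infty$. By (11), $T=\sum_{i\ge j}t_i\le2\Lambda\rho/\mu$. For $i\ge j$ we have
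$$g_i^\top w_i\le f(x^i)-f(\bar x)+E(\bar x,\rho)=\sum_{l\ge i}q_ls_l+E(\bar x,\rho)\le\epsilon LT/\lambda+E(\bar x,\rho).$$
We use (10) to bound $\|w_j\|_j^2$ from above. The sum of squared steps has the favorable sign and can be dropped, so
$$\lambda\rho^2\le2T\big(\epsilon LT/\lambda+E(\bar x,\rho)\big)+KT\rho^2 .$$
Along our indices $j$ we have $\epsilon\to0$, $\rho\to0$, $T=O(\rho)$ and $E(\bar x,\rho)=o(\rho)$. The right side is therefore $o(\rho^2)$, a contradiction. □

A prolonged step may decrease $f$ very little. The second main estimate recovers a sufficient decrease from a group of steps. Put
$$\epsilon_0=\frac{\lambda}{4\Lambda\,(2+K+L\Lambda/\lambda)},\qquad c_0=\frac{\beta\lambda}{16\Lambda}.$$

**Definition 3.** *Let $\mu>0$. A number $R>0$ is a $\mu$-radius at $z$ if*
$$R\le\epsilon_0\mu,\qquad m(z,R)\ge\mu,\qquad E(z,R)\le\epsilon_0\mu R. \tag{12}$$

For $z\in\Omega$ this implies $\mu\le L$, hence $\epsilon_0\mu R\le1$.

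**Lemma 4.** *Let $R$ be a $\mu$-radius at $x^j$, and suppose $k>j$ is the first index with $\|x^k-x^j\|>R$. Then*
$$f(x^j)-f(x^k)\ge c_0\min\{\mu,\omega(\epsilon_0\mu R)\}\,\|x^k-x^j\|. \tag{13}$$

**Proof:** Put $\ell=\|x^k-x^j\|$, $\Delta=f(x^j)-f(x^k)$ and $\sigma=\epsilon_0\mu R$. Apply Lemma 2 with $z=x^j$. Since $KR\le K\epsilon_0\mu\le\mu/2$, we have $T\le2\Lambda\ell/\mu$. For $j\le i<k$, monotonicity of the values and (12) give
$$-g_i^\top w_i\le f(x^j)-f(x^i)+E(x^j,R)\le\Delta+\sigma .$$
Let $S$ be the sum of those $s_i$, $j\le i<k$, which exceed $\sigma$. Then $\sum_{i=j}^{k-1} s_i^2\le S^2+\sigma LT/\lambda$. As $D^2\le R^2\le\sigma$, (10) yields
$$\lambda\ell^2\le2T\Delta+\Lambda S^2+(2+K+L\Lambda/\lambda)\,T\sigma .$$
Since $R<\ell$, we have $T\sigma\le2\Lambda\epsilon_0\ell^2$. The last term is therefore at most $\lambda\ell^2/2$, and
$$\lambda\ell^2/2\le4\Lambda\ell\Delta/\mu+\Lambda S^2 .$$
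Consequently $\Delta\ge\lambda\mu\ell/(16\Lambda)$ or $S\ge\frac12\sqrt{\lambda/\Lambda}\,\ell$. In the first case (13) is immediate. In the second, apply (8) to the steps counted in $S$. They have $\|g_i\|\ge\mu$ and $s_i>\sigma$, so $\Delta\ge\min\{\beta\mu,\omega(\sigma)\}S$. Again (13) follows. □

Semismoothness is a pointwise property, but it provides radii which are locally uniform.

**Lemma 5.** *Let $f$ be semismooth at $\bar x\in\Omega$ and let $0<\mu<\operatorname{dist}(0,\partial f(\bar x))$. For every sufficiently small $R>0$ there is a neighborhood $U\subset B(\bar x,R)$ of $\bar x$ such that $R$ is a $\mu$-radius at every $z\in U$.*

**Proof:** For small $R\le\epsilon_0\mu$ we have $B(\bar x,2R)\subset\Omega'$, $m(\bar x,2R)\ge\mu$ and $E(\bar x,2R)\le\epsilon_0\mu R/2$. For $z\in B(\bar x,R)$,
$$m(z,R)\ge m(\bar x,2R),\qquad E(z,R)\le E(\bar x,2R)+2L\|z-\bar x\|.$$
Hence (12) holds for $z$ close to $\bar x$. □

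## 6 Definable functions

In this section $f$ is definable in an o-minimal structure on the real field. Then $\Omega$, $\partial f$, $E$ and $m$ are definable. We use definable choice and the uniform monotonicity theorem [9]. The latter says that each member of a definable family of functions of one variable is $C^1$ and monotone on each of at most $N$ open intervals, which cover its domain up to finitely many points, with $N$ depending only on the family.

We also use the projection formula of [6]. There is a finite partition of $\mathbb R^n$ into definable $C^1$ manifolds on which $f$ is $C^1$, such that the tangential component of every Clarke subgradient is the gradient of the restriction of $f$. A definable curve $y(\cdot)$ lies piecewise in one of these manifolds. Hence, except for finitely many $r$,
$$(f\circ y)'(r)=g^\top y'(r)\qquad\text{for all }g\in\partial f(y(r)). \tag{14}$$

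The next lemma is a uniform version of the semismoothness theorem of [5]. The quotient $E(z,R)/R$ need not tend to $0$ uniformly in $z$, but its integral over logarithmic scales is uniformly bounded.

**Lemma 6.** *There is $C_0>0$ such that $\int_0^1E(z,R)R^{-2}\,dR\le C_0$ for all $z\in\Omega$.*

**Proof:** Choose definably $y=y(z,R)$ and $g=g(z,R)$ attaining the maximum in $E(z,R)$. Put $u=(y-z)/R$ and $h=(f(y)-f(z))/R$, so that $\|u\|\le1$ and $|h|\le L$.

Fix $z$ and differentiate with respect to $R$. By (14), $h+Rh'=g^\top(u+Ru')$ outside a finite set. There
$$\frac{E(z,R)}{R^2}=\frac{|h-g^\top u|}{R}=|g^\top u'-h'|\le L\|u'\|+|h'| .$$
The function $h$ and the coordinates of $u$ have at most $N$ monotone $C^1$ pieces, with $N$ independent of $z$. So the integral is at most $2NL(n+1)$. □

We also need the KL inequality to persist under a small enlargement of the subdifferential. The proof adapts the talweg argument of Kurdyka [15].

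**Lemma 7.** *For every $v\in\mathbb R$ there is a desingularizing function $\kappa$ with definable derivative such that $r^{-1/2}\le\kappa'(r)\le r^{-1}$ on $(0,\eta)$ and*
$$\kappa'(r)\,m(z,r^2)\ge1\qquad\text{whenever }z\in\Omega,\ r=f(z)-v\in(0,\eta).$$

**Proof:** If $\Omega\cap\{f=v+r\}$ is empty for all small $r>0$, take $\kappa(r)=2\sqrt r$. Otherwise this set is non-empty for all small $r>0$. Let $\psi(r)$ be the infimum of $m(z,r^2)$ over it.

By compactness, Carathéodory's theorem and definable choice, there are definable curves $z(r)\in\Omega\cap\{f=v+r\}$, $y_i(r)\in B(z(r),r^2)$ and $p_i(r)\in\partial f(y_i(r))$, $i=0,\dots,n$, such that some convex combination of the $p_i(r)$ has norm $\psi(r)$.

If a definable function is $O(r^2)$, its derivative tends to $0$ as $r\to0$. Indeed, the derivative has a limit in $[-\infty,\infty]$, and the mean value theorem forces this limit to be $0$. Apply this to the coordinates of $y_i-z$ and to $f(y_i(r))-v-r$. With (14) we get
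$$p_i^\top z'=(f\circ y_i)'-p_i^\top(y_i-z)'\longrightarrow1\qquad(r\to0).$$
Taking the convex combination gives $\psi(r)\|z'(r)\|\ge1/2$ for small $r$.

Put $\kappa'(r)=2\|z'(r)\|+r^{-1/2}$. This definable function tends to $\infty$ at $0$, so it is continuous and decreasing near $0$. It is integrable there, because the coordinates of $z$ are bounded and monotone. Its primitive $\kappa$ is thus desingularizing, and $r\kappa'(r)\le\kappa(r)\le1$ for small $r$. □

## 7 Convergence

**Theorem 1.** *Let $f$ be locally Lipschitz with $\{x:f(x)\le f(x^1)\}$ bounded, and let $x^j$ be an infinite sequence generated by Algorithm 1.*

1. *If $f$ is semismooth, then every accumulation point of $x^j$ is critical, whatever the gauge $\omega$.*

2. *If $f$ is semismooth and has the strong KL property, then there is a gauge $\omega_f$, depending only on $f,\Omega,\lambda,\Lambda,K$, such that $x^j$ converges to a single critical point whenever $\omega$ dominates $\omega_f$.*

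3. *If $f$ is definable in an o-minimal structure, then statement 2 holds with*
$$\omega_f(s)=1/\log(e+1/s).$$
*If the structure is polynomially bounded, for instance if $f$ is semialgebraic, it also holds with $\omega_f(s)=s^a$ for some $a>0$.*

4. *If $f$ is lower $C^2$ and has the KL property, then statement 2 holds with $\omega_f(s)=s$.*

5. *Let $f\in\mathscr S$. Omit step 3 and condition (6), and choose $t^\sharp_{j+1}\ge\min\{t_j,\bar t\}$ for a fixed $\bar t\in(0,\infty]$. Then every accumulation point is critical, and $x^j$ converges if $f$ has the strong KL property.*

In statement 4 the limiting and Clarke subdifferentials coincide, so the KL property is the strong one. Statement 5 covers [18, Algorithm 2], with or without its safeguards, and contains all four assertions of [18, Theorem 2].

**Proof:** Put $v=\lim f(x^j)$ and $r_j=f(x^j)-v>0$.

1) We prove statement 1. Suppose $\bar x$ is a non-critical accumulation point. By Lemma 3 the sequence does not converge to $\bar x$. Take $\mu,R,U$ as in Lemma 5, with $R$ so small that infinitely many iterates lie outside $B(\bar x,2R)$.

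For each of the infinitely many $x^j\in U$, the sequence later leaves $B(x^j,R)$. Lemma 4 gives $r_j\ge c_0\min\{\mu,\omega(\epsilon_0\mu R)\}R$. This contradicts $r_j\to0$.

2) We next establish a criterion for convergence. Call a gauge $\omega$ *adapted to the level $c$* if there is a desingularizing function $\kappa$ on some $[0,\eta)$ with the following property. For every $z\in\Omega$ with $r=f(z)-c\in(0,\eta)$ there are $\mu>0$ and a $\mu$-radius $R$ at $z$ such that
$$\kappa'(r)\min\{\mu,\omega(\epsilon_0\mu R)\}\ge1. \tag{15}$$
A gauge dominating an adapted gauge is adapted, since $\kappa$ may be multiplied by a constant.

Suppose $f$ is semismooth and $\omega$ is adapted to $v$. Fix $j_0$ with $r_{j_0}<\eta$. Given $j_l$, choose a radius $R_l$ at $x^{j_l}$ as in (15). The ball $B(x^{j_l},R_l)$ contains no critical point, so by statement 1 the sequence leaves it. Let $j_{l+1}>j_l$ be the first index at which this happens. Lemma 4, (15) and concavity give
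$$c_0\|x^{j_{l+1}}-x^{j_l}\|\le\kappa'(r_{j_l})(r_{j_l}-r_{j_{l+1}})\le\kappa(r_{j_l})-\kappa(r_{j_{l+1}}).$$
For $j_l\le i<j_{l+1}$ we have $\|x^i-x^{j_l}\|\le R_l<\|x^{j_{l+1}}-x^{j_l}\|$. Summing over $l$, we obtain
$$\sup_{i\ge j_0}\|x^i-x^{j_0}\|\le\kappa(r_{j_0})/c_0. \tag{16}$$
The right side tends to $0$ as $j_0\to\infty$. So $x^j$ converges, and its limit is critical.

Let $V$ be the set of values of $f$ at critical points in $\Omega$. By statement 1, $v\in V$. For statements 2 and 3 it therefore suffices to show that $\omega_f$ is adapted to every $c\in V$.

3) We prove statement 2. Fix $c\in V$ and take $\kappa,\eta$ from (1) at the level $c$. For integers $p\ge1$ put
$$A_p=\{z\in\Omega:2^{-p-1}\eta\le f(z)-c\le2^{-p}\eta\},\qquad \mu_p=\frac1{2\kappa'(2^{-p-1}\eta)} .$$
Then $\mu_p\to0$, and $\operatorname{dist}(0,\partial f)\ge2\mu_p$ on the compact set $A_p$. By Lemma 5 and a finite covering, there is $\sigma_p>0$ such that every $z\in A_p$ has a $\mu_p$-radius $R$ with $\epsilon_0\mu_pR\ge\sigma_p$. Define
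$$\omega_c(s)=\sup_{p\ge1}\ \mu_p\min\{1,s/\sigma_p\}.$$
Since $\mu_p\to0$, this is a uniform limit of finite maxima, and hence a gauge. It satisfies $\omega_c(\sigma_p)\ge\mu_p$. For $z\in A_p$ and $r=f(z)-c$ we have $2\kappa'(r/2)\mu_p\ge1$. Thus $\omega_c$ is adapted to $c$, with desingularizing function $4\kappa(r/2)$ on $[0,\eta/2)$.

By (1), every $c\in V$ is the left endpoint of an open interval which does not meet $V$. These intervals are disjoint, so $V=\{c_1,c_2,\dots\}$ is at most countable. The gauge $\omega_f=\sum_i2^{-i}\min\{1,\omega_{c_i}\}$ dominates every $\omega_{c_i}$, as required.

4) We prove statement 3. Definable locally Lipschitz functions are semismooth [5]. Fix $c\in V$ and take $\kappa$ from Lemma 7 at the level $c$, with $\eta\le\epsilon_0$. Let $z\in\Omega$ with $r=f(z)-c\in(0,\eta)$, and put $\mu=1/\kappa'(r)\in[r,\sqrt r]$.

Every $R\le r^2$ satisfies the first two conditions in (12). The third holds for some
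$$R\in\big[r^2e^{-2C_0/(\epsilon_0\mu)},\ r^2\big], \tag{17}$$
since otherwise the integral in Lemma 6 would be at least $2C_0$. For this $R$, the number $\sigma=\epsilon_0\mu R\le1$ is at least $r^4e^{-2C_0/(\epsilon_0\mu)}$. Using $\log(1/r)\le r^{-1/2}\le1/\mu$, we get
$$\log(e+1/\sigma)\le2+4\log(1/r)+\frac{2C_0}{\epsilon_0\mu}\le\frac{6+2C_0/\epsilon_0}{\mu}.$$
So the logarithmic gauge satisfies (15) with the desingularizing function $(6+2C_0/\epsilon_0)\kappa$.

Now let the structure be polynomially bounded. We may assume that $\Omega\cap\{f=c+r\}\neq\emptyset$ for small $r>0$, as otherwise every gauge is adapted to $c$. Let $R_*(r)$ be the infimum, over $z$ in this set, of the supremum of the $\mu$-radii at $z$, where $\mu=1/\kappa'(r)$. The function $R_*$ is definable, and it is positive by (17). Hence $R_*(r)>r^M$ for some integer $M\ge1$ and all small $r$.

We can therefore choose $R$ so that $\sigma=\epsilon_0\mu R\ge r^{M+2}$. For $a=1/(2M+4)$ this gives $\sigma^a\ge\sqrt r\ge\mu$, so $s^a$ is adapted to $c$. By Lemma 7 and the argument in part 3), $V$ is countable. Being definable, it is finite. The smallest of the exponents $a$ serves all $c\in V$.

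5) We prove statement 4. Since $f$ is lower $C^2$, it is semismooth, and only convergence of $x^j$ has to be shown. By [20, Theorem 10.33] and compactness there is $\nu>0$ with
$$f(y)\ge f(x)+g^\top(y-x)-\nu\|y-x\|^2\qquad(x,y\in\Omega',\ g\in\partial f(x)). \tag{18}$$
Fix $\tau>0$ with $(2\nu+K)\tau\le\lambda/2$. Below, $C$ denotes constants independent of the indices. The $s_i$ are bounded, so $\omega(s_i)\ge s_i/C$. Hence (7) and (8) give
$$\begin{aligned}
&s_i^2\le C(r_i-r_{i+1})&&\text{if }t_i<\tau,\\
&\|g_i\|^2+\|g_i\|s_i\le C(r_i-r_{i+1})&&\text{if }t_i\ge\tau.
\end{aligned}\tag{19}$$

If $\sum t_i<\infty$, the sequence has finite length by (7). Otherwise divide the indices into consecutive blocks $j\le i<k$, where $k$ is minimal with $T=t_j+\dots+t_{k-1}\ge\tau$. For one block put
$$z=x^j,\qquad\Delta=r_j-r_k,\qquad D=\max_{j\le i<k}\|x^i-z\|.$$

If $D>0$, apply (10) between $j$ and an index at which $D$ is attained. The stepsizes involved sum to less than $\tau$, and (18) gives $-g_i^\top(x^i-z)\le\Delta+\nu D^2$. Thus
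$$\lambda D^2\le2\tau(\Delta+\nu D^2)+C\Delta+K\tau D^2 .$$
By the choice of $\tau$, we conclude that $D^2\le C\Delta$.

6) We claim that, with a constant $C_1>0$ independent of the block,
$$f(y)\ge f(z)-C_1\big(\Delta+\|y-z\|^2\big)\qquad\text{for all }y\in\Omega'. \tag{20}$$
Put $Q=\Delta+\|y-z\|^2$. By part 5), $\|x^i-y\|^2\le CQ$ for $j\le i<k$.

If $t_{k-1}\ge\tau$, then $\|g_{k-1}\|^2\le C\Delta$, and (20) follows from (18) at $x^{k-1}$. If $t_{k-1}<\tau$, then $\tau\le T\le2\tau$, and the first line of (19) applies to the whole block. Now (10) with center $y$ gives
$$\sum_{i=j}^{k-1}t_ig_i^\top(x^i-y)\le CQ.$$
On the other hand, (18) gives $g_i^\top(x^i-y)\ge f(z)-f(y)-CQ$. Dividing by $T$ proves (20).

7) As in [8], we pass to a proximal point. Let $\bar z$ minimize $f+2C_1\|\cdot-z\|^2$ on $\Omega'$. Comparison with $z$ and (20) give
$$\|\bar z-z\|^2\le\Delta,\qquad f(z)-2C_1\Delta\le f(\bar z)\le f(z).$$
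Take $\kappa,\eta$ from (1), and consider only blocks with $r_j<\min\{1,\eta\}$. Then $\bar z$ is interior to $\Omega'$, so $\operatorname{dist}(0,\partial f(\bar z))\le4C_1\sqrt\Delta$.

If $2C_1\Delta<r_j/2$, then $r_j/2<f(\bar z)-v<\eta$, and (1) gives $1\le C\kappa'(r_j/2)\sqrt\Delta$. If $2C_1\Delta\ge r_j/2$, the same inequality follows from $\kappa'(r)\ge r^{-1/2}$. In both cases
$$\sqrt\Delta\le C\kappa'(r_j/2)\Delta\le2C\big(\kappa(r_j/2)-\kappa(r_k/2)\big).$$
So $\sqrt\Delta$, and with it $D$, is summable over the blocks.

By (19) and (1), the last step of a block satisfies $s_{k-1}\le C\sqrt\Delta$ or $s_{k-1}\le C(\kappa(r_{k-1})-\kappa(r_k))$. Hence $D+s_{k-1}$ is summable over the blocks, and $x^j$ is a Cauchy sequence. This proves statement 4.

8) We prove statement 5. Without prolongation, $q_j\ge\beta\|g_j\|$ for every $j$. Suppose $\bar x$ is a non-critical accumulation point, and let $m(\bar x,R)\ge\mu>0$ with $R>0$. Every step starting in $B(\bar x,R)$ has $s_i\le(r_i-r_{i+1})/(\beta\mu)$. Choose $j$ with $\|x^j-\bar x\|+r_j/(\beta\mu)\le R$. By induction the sequence stays in this ball from $j$ on and has finite length. Thus $x^j\to\bar x$, and $t_j\le\Lambda s_j/\mu\to0$.

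Since $t_{j+1}^\sharp\ge\min\{t_j,\bar t\}$, the stepsize must be reduced in infinitely many inner loops. In such a loop let $y^j$ be the trial point which causes the last reduction. Its stepsize is at most $t_j/\theta$, so $y^j\to\bar x$. The tests for rejection and reduction, together with (4), give
$$f(y^j)-f(x^j)-f^\circ(x^j,y^j-x^j)\ge(\widetilde\gamma-\gamma)(\lambda/\Lambda)\,\mu\,\|y^j-x^j\|>0 .$$
This contradicts (2). Finally, under the strong KL property, (1) gives $\beta s_j\le\kappa(r_j)-\kappa(r_{j+1})$ for large $j$, as in [18]. So the sequence converges. □

## 8 Consequences and comments

For steepest descent the method takes a simple form. Let $g_j$ be the shortest element of $\partial f(x^j)$, and put $x^{j+1}=x^j-s_jg_j/\|g_j\|$, where $s_j>0$ satisfies
$$s_j\,\omega(s_j)\le f(x^j)-f(x^{j+1})\le2s_j\,\omega(s_j). \tag{21}$$
Along this direction $\liminf_{s\to0}q(s)\ge\|g_j\|$, so the search of Lemma 1 finds such an $s_j$ at every non-critical point.

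**Corollary 1.** *Statements 1–4 of Theorem 1 hold for steepest descent with the linesearch (21). If $f$ is convex and $\omega(s)=as$ with $a>0$, the sequence converges to a minimizer even without the KL property.*

**Proof:** Conditions (6)–(9) hold with $P_j=I$, which proves the first claim. In the convex case let $x^*$ be an accumulation point. It is a minimizer by statement 1, so $\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2+s_j^2$. By (21), $\sum s_j^2<\infty$. Hence $\|x^j-x^*\|$ converges, and its limit is $0$. □

**Remark 1.** For $\omega(s)=as$, the left inequality in (21) is the sufficient decrease condition of Attouch, Bolte and Svaiter [4]. Their relative error condition can fail at every acceptable point of the steepest descent ray [18, section 13]. The right inequality in (21) can always be enforced.

**Remark 2.** Suppose $\omega(s)/s\to\infty$ as $s\to0$, and the stepsizes accepted by the inner loop stay bounded away from $0$. Then only finitely many steps are prolonged. Indeed, prolongation requires $2\omega(\hat s_j)<\|g_j\|\le C\hat s_j$. This bounds $\hat s_j$ from below, so by (5) each prolonged step decreases $f$ by a fixed amount.

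The argument of Lemma 3 also determines how far from criticality Goldstein's classical linesearch can end.

**Proposition 1.** *Let $x^{j+1}=x^j-t_jg_j$ with $g_j\in\partial f(x^j)$ and*
$$0<f(x^j)-f(x^{j+1})\le\Gamma t_j\|g_j\|^2,$$
*where $0<\Gamma<1$. If $x^j\to\bar x$ and $f$ is semismooth at $\bar x$, then*
$$\min_{g\in\partial f(\bar x)}\|g\|\le\sqrt\Gamma\max_{g\in\partial f(\bar x)}\|g\|.$$
*The constant $\sqrt\Gamma$ cannot be improved.*

**Proof:** We may assume the minimum is positive. Let $\mu>0$ be smaller than the minimum and $M$ larger than the maximum. Choose large $j$, with $\rho$ and $T$, as in the proof of Lemma 3. Then $\mu T\le\rho$, and $\|g_i\|\le M$ for $i\ge j$. By (10) with $K=0$,
$$\rho^2\le2\Gamma\sum_{j\le i\le l}t_it_l\|g_l\|^2-\sum_{i\ge j}t_i^2\|g_i\|^2+2TE(\bar x,\rho)\le\Gamma M^2T^2+o(\rho^2),$$
where we used $2\Gamma-1\le\Gamma$ for the diagonal terms. Hence $\mu^2\le\Gamma M^2$, which proves the inequality.

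For sharpness we use the example of [3], in the form $f(\xi,\zeta)=\sqrt{1-b^2}\,|\xi|+b\zeta$ with $0<b<\sqrt\Gamma$. A gradient step which multiplies $\xi\ne0$ by $-\alpha$ has
$$\frac{f(x^j)-f(x^{j+1})}{t_j\|g_j\|^2}=b^2+(1-b^2)\frac{1-\alpha}{1+\alpha}.$$
This equals $\Gamma$ for some $\alpha\in(0,1)$. The resulting iterates converge geometrically to a point with $\xi=0$, where the minimum is $b$ and the maximum is $1$. Now let $b\to\sqrt\Gamma$. □

## 9 Limiting examples

We write $x=(\xi,\zeta)\in\mathbb R^2$. In the preceding example and in Examples 2 and 3, replacing $f$ by $\max\{f,\|x\|-C\}$ with large $C$ makes the level sets bounded without affecting the iterates.

**Example 1 (fixed Armijo constants fail, and the length can be infinite).** Let $f=|\xi|+\zeta^2$. Off the axis $\xi=0$ all subgradients have norm at least $1$. A sequence which avoids this axis and satisfies $q_j\ge\beta\|g_j\|$ therefore has length at most $f(x^1)/\beta$. If $x^1=(\alpha^2,\alpha)$ with $0<\alpha<\beta/2$, it cannot converge to the only critical point $0$.

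In contrast, Algorithm 1 with $P_j=I$ converges to $0$ for every gauge, by statement 1. There are runs avoiding both axes, since $t_j^\sharp$ may be taken small and the solutions of (5) contain an interval. On such a run $\zeta_{j+1}=(1-2t_j)\zeta_j$ tends to $0$ without vanishing. This forces $\sum s_j\ge\sum t_j=\infty$. Thus Theorem 1 cannot be proved by establishing finite length.

**Example 2 (semismoothness cannot be omitted).** Given a gauge $\omega$, put $s_j=2^{-j-1}$. Cubic Hermite interpolation gives a Lipschitz function $\varphi$, vanishing on $(-\infty,0]$ and $C^1$ on $(0,\infty)$, with
$$\varphi(2^{-j})=\sum_{i\ge j}s_i\omega(s_i),\qquad\varphi'(2^{-j})=1\qquad(j\ge1).$$
Let $f=\zeta+\varphi(\xi-\zeta)$. The coordinates of every subgradient sum to $1$. So $f$ has no critical point, and the strong KL property holds trivially.

At $x^j=(2^{-j},0)$ the gradient is $(1,0)$. With $P_j=I$ and small $t_j^\sharp$, the first trial step is accepted and must be prolonged, and $s_j$ solves (5). Hence $x^j$ is a run of Algorithm 1 converging to the non-critical point $0$.

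**Example 3 (condition (6) cannot be omitted).** Let $f=|\xi|+\zeta$ and let $\omega$ be any gauge. For large $j$, the intermediate value theorem gives $\delta_j\in(0,2^{-j-1})$ such that
$$\delta_j=s_j\omega(s_j),\qquad\text{where } s_j=\|(3\cdot2^{-j-1},\,2^{-j-1}-\delta_j)\|.$$
Put $x^j=\big((-2)^{-j},\ \sum_{i\ge j}\delta_i-2^{-j}\big)$. Then $\|x^{j+1}-x^j\|=s_j$ and $q_j=\omega(s_j)$.

The cosine of the angle between $g_j=((-1)^j,1)$ and $x^j-x^{j+1}$ is at least $1/\sqrt5$. Hence (7) holds for suitable $t_j$ and metrics $P_j$ satisfying (3) with fixed bounds. With small $t_j^\sharp$, all rules of Algorithm 1 other than (6) are respected. Yet $x^j$ converges to the non-critical point $0$.

## 10 Conclusion

Monotone subgradient-oriented descent does not require a strict standard model. An upper bound on the decrease of short steps prevents jamming for semismooth functions. A lower bound, combined with the KL inequality on groups of steps, gives convergence to a single critical point. One gauge achieves this for all definable functions.

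We have not obtained a rate in terms of the number of iterations, and the logarithmic gauge may lead to very short steps. We do not know whether the gauge $\omega(s)=s$, which suffices for lower $C^2$ KL functions, suffices for all definable functions.
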